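# Learning the best of many arms, at the least Bayes regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal Bayes regret of a Gaussian bandit whose number of arms $K$ grows with the horizon $T$. Lai's classical formula, a multiple of $\log^2T$, requires $K$ to be fixed. For growing $K$ the known bounds differ by a factor $\log^2T$, even under the uniform prior. We prove matching bounds for every log-concave prior, throughout the range in which the optimal regret is negligible compared with that of the second-best arm. The bounds agree in the leading constant, except where an integer number of pulls jumps. Under the uniform prior the regret is asymptotic to $\frac K2(\log^2T-4\log^2K)$. Under the standard Gaussian prior, Lai's formula already fails when $K$ is of order $\log T\log\log T$. For $K=T^\zeta$ with $1/\zeta>1$ not an integer, the regret under that prior is asymptotic to $\lfloor1/\zeta\rfloor K\sqrt{2\log K}$. An index policy built from one-sided sequential tests attains the bounds. Away from the edge of the range, it can do so without knowing the prior.

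## I. Introduction

Clinical screening, simulation and online experimentation all involve choosing among many alternatives whose qualities come from a common population. The Bayesian multi-armed bandit is the standard model for these tasks, and its optimal regret measures the unavoidable cost of experimenting. Dynamic programming, or the Gittins index under discounting [1], describes an optimal policy but does not say how large this cost is.

The cost is well understood when the number of arms is fixed. If the means are independent with a regular density $f$, Lai [2] proved that the optimal Bayes regret satisfies

$$R^*\sim \tfrac K2\,\mathbb E f(M)\,\log^2T, \tag{1}$$

where $M$ is the largest of $K-1$ means. Extensions and finite-time upper bounds appear in [3], [4]. At the other extreme, bandits with infinitely many arms [5], [6] describe problems in which most arms are never tried.

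Less is known in between, where the arms are numerous but the best one can still be found. Bayati, Hamidi, Johari and Khosravi [7] point out that the classical Bayesian lower bounds need $K$ fixed. For priors such as the uniform one and $K\le\sqrt T$, they place the regret between $\Omega(K)$ and $O(K\log^2T)$. For $K=T^\zeta$ arms with fixed gaps, Chan and Hu [8] show that the usual confidence level $\log T$ should be reduced to $(1-\zeta)\log T$. Under a continuous prior, however, the leading gaps generally shrink with $K$. To our knowledge, neither the order of $R^*$ nor its constant was known.

We settle both for log-concave priors. Let $s$ be the typical distance between the two best means, and let $k(x)$ be the expected number of arms within $x$ of the best. Up to rounding the number of pulls, we show that

$$R^*\sim\mathbb E\sum_{i:\Delta_i>0}\frac{2}{\Delta_i}\log\Big(1+\frac{T\Delta_i\min(\Delta_i,s)}{k(\Delta_i)}\Big)$$

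whenever $R^*=o(Ts)$. The formula reflects a trade-off. Losing the best arm costs only about $Ts$, because the runner-up replaces it. Dividing the probability of that loss by $e$, at gap $x\ge s$, costs about $k(x)/x$.

Our policy uses one-sided versions of Wald's test [9], [10], which Castellano, Bazerque and Mallada [11] applied to discarding bandit arms. We analyze it through the amount by which an index can fall below its mean, as in [12], [13]. The observation that many good arms permit low confidence levels goes back to [6]. Our lower bound reveals the best rival of an arm, as in [2], and separates the gaps by the time of rejection, as in Farrell [14].

Section II sets up the problem, and Section III collects the facts that depend only on the prior. Section IV treats a single arm. Section V proves the main results, Section VI evaluates them for two priors, and Section VII concludes.

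## II. Problem statement

There are $K\ge2$ arms. Their means $\mu_1,\dots,\mu_K$ are independent, with log-concave density $f$ and distribution function $F$. A pull of arm $i$ returns $\mu_i$ plus independent standard Gaussian noise. A policy knows $(f,K,T)$, may randomize, and makes $T$ pulls, of which $N_i$ go to arm $i$.

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and order the gaps as $0=\Delta_{(1)}\le\dots\le\Delta_{(K)}$. The Bayes regret is $R=\mathbb E\sum_i\Delta_iN_i$, and $R^*$ is its infimum over policies.

Three quantities describe the answer. With $q$ defined by $F(q)=1-1/K$, the *spacing*, the *rank* and the *level* are

$$s=\frac1{Kf(q)},\qquad k(x)=\mathbb E\,\#\{i:\Delta_i\le x\},\qquad \ell(x)=\log\Big(1+\frac{Tx\min(x,s)}{k(x)}\Big).$$

For $c\in[1,4]$, the regret of pulling every arm of gap $x>0$ exactly $1+n_c(x)$ times is $\Lambda_c$, where

$$n_c(x)=\Big\lfloor\frac{c\,\ell(x)}{x^2}\Big\rfloor,\qquad \Lambda_c=\int_0^\infty x\,\big(1+n_c(x)\big)\,dk(x).$$

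We write $\Lambda=\Lambda_2$. Let $\Gamma=\int_0^\infty x\,dk$ be the cost of pulling each arm once, and put $h(x)=\ell(x)/x$ and $\bar\Lambda=2\int_0^\infty h\,dk$. Then

$$\max\big(\Gamma,\tfrac c2\bar\Lambda\big)\le\Lambda_c\le\Gamma+\tfrac c2\bar\Lambda,\qquad \Lambda/2\le\Lambda_c\le2\Lambda. \tag{2}$$

Limits refer to an arbitrary sequence of problems $(f,K,T)$ such that

$$\Lambda=o(Ts). \tag{A}$$

The prior may change along the sequence, so unit noise variance is no restriction. Corollary 1 will show that (A) is equivalent to $R^*=o(Ts)$.

## III. Gaps under a log-concave prior

If rewards were noiseless, one pull per arm would identify the best arm at cost $\Gamma$. With noise, the small gaps also matter, so we first describe their distribution.

Let $M=\max_{i\ge2}\mu_i$, $\kappa(u)=K(1-F(u))$ and $w=\kappa+2$. By symmetry,

$$k(x)=\mathbb E\,\kappa(M-x),\qquad k'(x)=K\,\mathbb Ef(M-x).$$

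Since $P(\kappa(M)>t)=(1-t/K)^{K-1}$, the variable $\kappa(M)$ has mean $1$ and second moment at most $2$. Its density is at most $1$, and it is at least $1/e$ on $[0,1]$. Also, $1/e\le P(M\le q)\le1/2$.

We use log-concavity through the fact that $f\circ F^{-1}$ is concave on $(0,1)$ [15]. This implies that the hazard rate is nondecreasing, so $\log\kappa$ is concave.

**Lemma 1.** *For all $m\in\mathbb R$ and $x\ge0$, the following hold.*

*(a) In the interior of the support, $\min(\kappa,F)\le Ksf\le\max(\kappa,2)$. Moreover,*

$$w(m-x)\le e^{x/s}w(m),\qquad \kappa(q+x)\le e^{-x/s},\qquad \kappa(m-x)\le e\,w(m)k(x).$$

*(b) $k'(x)\le3e^{x/s}/s$, so $k(s)\le7$. If $x\le s/6$, then $k'(x)\ge1/(50s)$.*

*(c) $P(\Delta_{(2)}\le x)\le3x/s$ and $\mathbb E\Delta_{(j)}\le j^2s$. Hence $s/6\le\mathbb E\Delta_{(2)}\le4s$ and $Ks\le12\Gamma$.*

*Proof.* (a) The function $I(p)=f(F^{-1}(1-p))$ is concave and nonnegative. Therefore $I(p)/I(1/K)$ lies between $Kp$ and $(1-p)/(1-1/K)$, which gives the bounds on $Ksf$. In particular $-w'=Kf\le w/s$, and the first displayed inequality follows. The second holds because $\log\kappa$ has value $0$ and slope $-1/s$ at $q$.

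For the third, concavity of $\log\kappa$ when $m\le q$, and monotonicity when $m\ge q$, give $\kappa(m-x)\le\max(1,\kappa(m))\,\kappa(q-x)$. Finally, $k(x)\ge P(M\le q)\,\kappa(q-x)\ge\kappa(q-x)/e$.

(b) The upper bound follows from (a) and $\mathbb Ew(M)=3$. With probability at least $1/(4e)$ we have $\kappa(M)\in[1/4,1/2]$. On that event, (a) gives $\kappa(M-x)\in[1/4,1]$ for $x\le s/6$, and therefore $Ksf(M-x)\ge1/4$.

(c) Since $w$ is nonincreasing,

$$P(\Delta_{(2)}\le x)=\mathbb E\int_0^xKf(M+v)\,dv\le3x/s.$$

By (a), $1/I(p)\le s\,(1/p+K/(1-p))$. Thus

$$\mathbb E[\Delta_{(i+1)}-\Delta_{(i)}]=\binom Ki\int_0^1\frac{p^i(1-p)^{K-i}}{I(p)}\,dp\le s\Big(\frac1i+\frac K{K-i}\Big)\le(i+2)s.$$

Summing over $i<j$ gives at most $j^2s$. The last claims follow by integrating the tail of $\Delta_{(2)}$ and using $\Gamma\ge(K-1)\mathbb E\Delta_{(2)}$. ∎

By (c), $Ts$ is comparable to the regret of always pulling the second-best arm. The next lemma identifies the terms that are negligible under (A). Define

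$$H=\frac{\log(Ts^2)}s+\int_s^\infty\frac{dk(x)}x,\qquad Q(m)=\int_0^\infty\big(x+2h(x)\big)Kf(m-x)\,dx.$$

**Lemma 2.** *Under (A), the following hold.*

*(a) $Ts^2\to\infty$ and $\inf_{x\ge s}\ell(x)\to\infty$.*

*(b) $\log^2(Ts^2)=O(\Lambda s)$ and $H=o(\Lambda)$.*

*(c) $\mathbb E\,Q(M)^2=O(\Lambda^2)$.*

*Proof.* (a) Fix $x\ge s$ and let $y=Txs/k(x)$. For $u\in[s/12,x]$, concavity of the logarithm gives

$$h(u)\ge\frac1u\log\Big(1+\frac ux\cdot\frac y{12}\Big)\ge\frac{\log(1+y/12)}x.$$

By Lemma 1(b), $k(x)-k(s/12)\ge1/600$ and $k(s/12)\le7$. Hence $k(x)-k(s/12)\ge c_0k(x)$ for a universal $c_0>0$, and

$$\frac\Lambda{Ts}\ge2c_0\,\frac{\log(1+y/12)}y.$$

The right side is positive and decreasing in $y$, so $y\to\infty$ uniformly in $x$. At $x=s$ we have $y\le Ts^2$.

(b) By Lemma 1(b), $\Lambda\ge\frac1{25s}\int_0^{s/6}\log(1+Tx^2/7)\,dx/x$. This proves the first claim and bounds the first term of $H$. The second term is at most $\Lambda/\inf_{x\ge s}\ell(x)$.

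(c) The linear part of $Q(m)$ is at most $K\mathbb E(q-\mu_1)^++K(m-q)^+$. Its first term is at most $2\Gamma$, because $\Gamma=K\mathbb E(M-\mu_1)^+$ and $P(M\ge q)\ge1/2$. At $m=M$, its second term has second moment at most $2K^2s^2=O(\Gamma^2)$, by Lemma 1.

For the part involving $h$, the range $x\le s$ contributes at most

$$\frac{2e\,w(m)}s\int_0^s\log(1+Tx^2)\,\frac{dx}x=O(w(m)\Lambda).$$

On $[s,\infty)$ the function $h$ decreases to zero. Integrating by parts and using $\kappa(m-x)\le e\,w(m)k(x)$, this range contributes at most

$$2e\,w(m)\Big(h(s)k(s)+\int_s^\infty h\,dk\Big)=O(w(m)\Lambda).$$

Since $\mathbb Ew(M)^2\le10$, the claim follows. ∎

## IV. One-sided sequential tests

Consider now a single arm with mean $\mu$. Write the average of its first $n$ rewards as $\bar X_n=\mu+\xi_n/n$. Fix $\epsilon\in(0,1/4]$, separations $\delta_j=(1+\epsilon)^j/\sqrt T$ for $j\ge0$, and deterministic levels $\ell_j\ge1$.

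Test $j$ rejects the hypothesis $\mu\ge m$ when the log-likelihood ratio of $m-\delta_j$ against $m$ exceeds $\ell_j$. It never accepts the hypothesis. That ratio equals $n\delta_j(m-\bar X_n-\delta_j/2)$, so the largest $m$ that no test rejects at time $n$ is

$$U_n=\bar X_n+\min_{j\ge0}\Big(\frac{\delta_j}2+\frac{\ell_j}{n\delta_j}\Big),\qquad U_0=\infty. \tag{3}$$

We need to know i) how far $U_n$ can fall below $\mu$, ii) how long it stays above a larger value, and iii) whether any other rule can reject much sooner. The first two are measured by

$$Y=\sup_{n}(\mu-U_n)^+,\qquad \tau(x)=\#\{n\ge1:U_n\ge\mu+(1-\epsilon)x\}.$$

Both depend only on the noise.

**Lemma 3.** $\ \mathbb E\min(Y,s)^2\le\sum_j\min(\delta_j,s)^2e^{-\ell_j}$.

*Proof.* For $a,b>0$, Ville's inequality for the martingale $\exp(-2a\xi_n-2a^2n)$ gives $P(\exists n:-\xi_n\ge an+b)\le e^{-2ab}$. Take $a=v+\delta_j/2$ and $b=\ell_j/\delta_j$. A union bound and $\ell_j\ge1$ yield

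$$P(Y>v)\le\sum_je^{-\ell_j}e^{-2v/\delta_j}.$$

Multiply by $2v$ and integrate over $[0,s]$. ∎

**Lemma 4.** *Let $c_\epsilon=2(1+\epsilon)^2/(1-\epsilon)^3$. For each $x\ge2/\sqrt T$ there is a $j$ with $\delta_j\le x\le2\delta_j$ and*

$$\mathbb E\tau(x)\le\Big\lfloor\frac{c_\epsilon\ell_j}{x^2}\Big\rfloor+\frac{32}{\epsilon^2x^2}.$$

*Proof.* Choose the largest $\delta_j\le(1-\epsilon)x$, so that $x\le\frac{1+\epsilon}{1-\epsilon}\delta_j$. Set $n_0=2\ell_j/((1-\epsilon)\delta_j^2)$, which is at most $c_\epsilon\ell_j/x^2$. If $n>n_0$ and $U_n\ge\mu+\delta_j$, then $\xi_n/n\ge\epsilon\delta_j/2$. This has probability at most $e^{-n\epsilon^2\delta_j^2/8}$. These probabilities sum over $n\ge1$ to at most $8/(\epsilon\delta_j)^2$. ∎

For the third question, fix $m$ and let $P_u$ be the law of the observations when $\mu=m+u$. Given $c\in[1,2)$, choose $\theta\in(0,1)$ such that

$$\tfrac c2(1+\theta)^2+\theta(1+\theta)\le1-\theta. \tag{4}$$

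**Lemma 5.** *Let $x,L>0$, and let $E$ be an event determined by the first $n$ rewards and by independent randomness.*

*(a) If $nx^2\le1$ and $0\le v\le x$, then $P_{-x}(E)^2\le e^4P_v(E)$.*

*(b) If $nx^2\le cL$ and $0\le v\le\theta x$, then $P_{-x}(E)\le e^{-\theta^2L/4}+e^{(1-\theta)L}P_v(E)$.*

*Proof.* On $n$ rewards, the ratio $dP_{-x}/dP_v$ has second moment $e^{n(x+v)^2}$ under $P_v$. Cauchy–Schwarz gives (a).

Under $P_{-x}$, the logarithm of this ratio is $n(x+v)^2/2-(x+v)\xi_n$. The event $-\xi_n>\theta L/x$ has probability at most $e^{-\theta^2L/4}$. Outside it, the logarithm is at most $(1-\theta)L$ by (4), which gives (b). ∎

## V. Learning the best arm

We return to $K$ arms and use (3) as an index.

> **Algorithm 1: Sequential Test Index**
>
> **Input:** $T$, $\epsilon$ and levels $(\ell_j)$.
>
> **For** $t=1,\dots,T$:
> 1. Compute the index (3) of each arm from its own rewards.
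> 2. Pull an arm with the largest index.

**Lemma 6.** *Assume (A), and fix $c\in(2,4]$ and $\epsilon$ with $c_\epsilon<c$. Suppose that*

$$\frac Ts\sum_j\min(\delta_j,s)^2e^{-\ell_j}=o(\Lambda), \tag{5}$$

$$\ell_j\le(1+o(1))\,\ell(x)+O(1)\quad\text{uniformly in } j \text{ and } x\in[\delta_j,2\delta_j]. \tag{6}$$

*Then Algorithm 1 has regret at most $\Lambda_c+o(\Lambda)$.*

*Proof.* Let $G=\min_i(\Delta_i+Y_i)$. The largest index is always at least $\mu^*-G$. If $\epsilon\Delta_i>G$, arm $i$ is therefore pulled only while its index is at least $\mu_i+(1-\epsilon)\Delta_i$. Writing $J=\max\{\Delta_i:\epsilon\Delta_i\le G\}$, we obtain the pathwise bound

$$\sum_i\Delta_iN_i\le\sum_i\Delta_i\big(1+\min\{T,\tau_i(\Delta_i)\}\big)+TJ. \tag{7}$$

By (6), eventually $c_\epsilon\ell_j\le\max\{c\,\ell(x),O(1)\}$. Lemma 4 then gives $\mathbb E\tau(x)\le n_c(x)+O(x^{-2})$ for $x\ge2/\sqrt T$. The noise is independent of the means, so by Lemma 1(b) the sum on the right of (7) has expectation at most

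$$\Lambda_c+T\int_0^{2/\sqrt T}x\,dk+O\Big(\int_{2/\sqrt T}^\infty\frac{dk}x\Big)=\Lambda_c+O(H).$$

It remains to bound $J$. By Lemma 3 and (5), $\alpha:=\mathbb E\min(Y/s,1)^2=o(\Lambda/(Ts))$. Let $Y_{(r)}$ be the value of $Y$ for the $r$-th best arm. These variables are i.i.d. and independent of the means.

Since $G\le Y_{(1)}$, we have $J\le\epsilon^{-1}Y_{(1)}\mathbf 1\{\Delta_{(2)}\le Y_{(1)}/\epsilon\}$. Lemma 1(c) gives

$$\mathbb E[J;\,Y_{(1)}\le s]\le3s\alpha/\epsilon^2.$$

When $Y_{(1)}>s$, let $r$ be the first rank with $Y_{(r)}\le s$, or $r=K$ if there is none. In both cases $J\le(\Delta_{(r)}+s)/\epsilon$. Since $P(Y>s)\le\alpha\to0$,

$$\mathbb E[J;\,Y_{(1)}>s]\le\frac s\epsilon\sum_{r\ge2}(r^2+1)\alpha^{r-1}=O(s\alpha).$$

Thus $T\,\mathbb EJ=o(\Lambda)$. Lemma 2(b) completes the proof. ∎

The converse needs more care, because arms at many different gaps can be confused with the same better arm. We must avoid counting the loss of that arm once for every gap.

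**Lemma 7.** *Assume (A) and fix $c\in[1,2)$. Then $R^*\ge\Lambda_c-o(\Lambda)$.*

*Proof.* It suffices to consider policies with $R\le\Lambda$. By relabeling the arms at random, we may assume that the policy is symmetric.

Let $N=N_1$, and let $P_u^m$ be the law given $M=m$ and $\mu_1=m+u$. Generate all reward sequences in advance. The event $\{N\le n\}$ is determined by the first $n$ rewards of arm 1, the other arms' sequences and the policy's randomization. Hence Lemma 5 applies to it.

With $\psi(x)=x(1+n_c(x))$, the identity $R=K\mathbb E[\Delta_1N]$ gives

$$\Lambda_c-R\le\mathbb E\int_0^\infty\psi(x)\,P^M_{-x}\big(N\le n_c(x)\big)\,Kf(M-x)\,dx. \tag{8}$$

We split the right side into four parts, using $\psi(x)\le x+2h(x)$.

*1) Atypical rivals.* Fix $\eta\in(0,1/4)$ and let

$$\mathcal M=\{m:2\eta\le\kappa(m)\le1/\eta,\ F(m)\ge\eta\}.$$

Then $P(M\notin\mathcal M)\le4\eta$. By Lemma 2(c) and Cauchy–Schwarz, this event contributes $O(\sqrt\eta\,\Lambda)$ to (8), with a constant independent of $\eta$.

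Set $\rho=\min(\theta,\eta/4)$ and $\pi_m(v)=P^m_v(N\le T/2)$. For $m\in\mathcal M$ and $0\le v\le\rho s$, Lemma 1(a) gives $w(m+v)\ge2+\eta$, and hence $Kf(m+v)\ge\eta/s$. When arm 1 is best, every pull of another arm costs at least $\mu_1-M$. Thus $R\ge K\mathbb E[(\mu_1-M)^+(T-N)]$, which implies

$$\mathbb E\Big[\mathbf 1_{\mathcal M}(M)\int_0^{\rho s}v\,\pi_M(v)\,dv\Big]\le\frac{2s\Lambda}{\eta T}. \tag{9}$$

*2) Small gaps.* Let $B=\min(\sqrt{Ts/\Lambda},\,\Lambda s)$, which tends to infinity, and define $x_0$ by $Tx_0^2=B\Lambda s$. Then $x_0=o(s)$ and $Tx_0^2\le(\Lambda s)^2$. Since $s=O(\Lambda)$, Lemma 1(b) gives

$$\int_0^{x_0}\psi\,dk=O\Big(\frac{x_0^2+\log^2(\Lambda s)}s\Big)=o(\Lambda).$$

From now on $M\in\mathcal M$ and $x\ge x_0$. Because $Tx_0^2\to\infty$ and $k(s)\le7$, Lemma 2(a) gives $\ell_{\min}:=\inf_{x\ge x_0}\ell(x)\to\infty$. Also, $\ell(x)\le\log(1+Tx^2)$, so both $x^{-2}$ and $n_c(x)$ are eventually at most $T/2$.

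*3) Early rejection, $N\le x^{-2}$.* Averaging Lemma 5(a) over $v$ gives $P^m_{-x}(N\le x^{-2})\le e^2\sqrt{A(m)}$, where

$$A(m)=\frac2{(\rho x_0)^2}\int_0^{\rho x_0}v\,\pi_m(v)\,dv.$$

By (9), $\mathbb E[\mathbf 1_{\mathcal M}(M)A(M)]\le4/(\eta\rho^2B)\to0$. Lemma 2(c) and Cauchy–Schwarz show that this part contributes $o(\Lambda)$.

*4) Late rejection, $x^{-2}<N\le n_c(x)$.* Apply Lemma 5(b) to this event with $L=\ell(x)$. Its first term contributes at most $e^{-\theta^2\ell_{\min}/4}\Lambda=o(\Lambda)$. Average its second term over $v\in[0,\rho\min(x,s)]$, with density proportional to $v$.

The event is empty unless $n_c(x)\ge1$, in which case $\psi(x)\le4\ell(x)/x$. Moreover, $e^{\ell(x)}\le2Tx\min(x,s)/k(x)$. After exchanging integrals, the second term contributes at most

$$\frac{16T}{\rho^2s}\,\mathbb E\Big[\mathbf 1_{\mathcal M}(M)\int_0^{\rho s}v\,\mathbb E^M_v\big[S_M(N);\,1\le N\le T/2\big]\,dv\Big], \tag{10}$$

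where

$$S_m(n)=\int_{x_0}^\infty\mathbf 1\{1<nx^2\le2\ell(x)\}\;\ell(x)e^{-\theta\ell(x)}\,\frac{sKf(m-x)}{\min(x,s)\,k(x)}\,dx.$$

We claim that $S_m(n)\to0$ uniformly in $n\ge1$ and $m\in\mathcal M$. Let $D_b$ be the set of $x\ge x_0$ where the indicator is one and $\lfloor\ell(x)\rfloor=b$. On $D_b$, the variable $x$ varies by a factor of at most $\sqrt{2b+2}$. We bound the integral of the last fraction over $D_b$ in two pieces.

- On $D_b\cap(0,s]$, the fraction is at most $e\,w(m)/x$. Its integral is at most $e\,w(m)\log\sqrt{2b+2}$.
- On $D_b\cap(s,\infty)$, the rank $k(x)=Tsx/(e^{\ell(x)}-1)$ varies by a factor of at most $4\sqrt{2b+2}$. The integral of $Kf(m-x)$ over this set is at most $\sup\kappa(m-x)\le e\,w(m)\sup k(x)$, with suprema over the set. So the fraction integrates to at most $4e\,w(m)\sqrt{2b+2}$.

Consequently,

$$S_m(n)\le5e\,(2+1/\eta)\sum_{b\ge\lfloor\ell_{\min}\rfloor}(b+1)\sqrt{2b+2}\;e^{-\theta b}\longrightarrow0.$$

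By (9), the quantity (10) is $o(\Lambda)$.

Altogether, $\Lambda_c-R\le O(\sqrt\eta\,\Lambda)+o(\Lambda)$. Letting $\eta\downarrow0$ proves the lemma. ∎

These two lemmas give the main result.

**Theorem 1.** *Consider any sequence of problems with log-concave priors that satisfies (A). For fixed $1\le c_-<2<c_+\le4$,*

$$(1-o(1))\,\Lambda_{c_-}\le R^*\le(1+o(1))\,\Lambda_{c_+}.$$

*In particular, $R^*\sim\bar\Lambda$ if $\Gamma=o(\bar\Lambda)$, and $R^*\sim\Gamma$ if $\bar\Lambda=o(\Gamma)$. Algorithm 1 attains the upper bound for any $\epsilon$ with $c_\epsilon<c_+$, using the levels*

$$\ell_j=\max\Big\{1,\ \log\frac{T\delta_j\min(\delta_j,s)}{k(2\delta_j)}\Big\}.$$

*Proof.* By Lemmas 6 and 7 and (2), it suffices to check (5) and (6). For $x\in[\delta_j,2\delta_j]$ we have $\ell_j\le\max(1,\ell(x))$, which gives (6).

The left side of (5) is at most $\sum_jk(2\delta_j)/\max(\delta_j,s)$. There are $O(\log(Ts^2))$ terms with $\delta_j<s$, and each is $O(1/s)$. The other terms sum to

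$$O\Big(\int_s^\infty\frac{k(x)}{x^2}\,dx\Big)=O\Big(\frac{k(s)}s+\int_s^\infty\frac{dk}x\Big).$$

The total is $O(H)=o(\Lambda)$. ∎

Because the sequence in Theorem 1 is arbitrary, the theorem also has a finite-time form.

**Corollary 1.** *There is a universal constant $C$ such that, for every log-concave $f$, every $K\ge2$ and every $T\ge1$,*

$$C^{-1}\min(\Lambda,Ts)\le\min(R^*,Ts)\le C\min(\Lambda,Ts).$$

*Proof.* There is a universal $\eta_0>0$ such that $\Lambda\le\eta_0Ts$ implies $\Lambda/4\le R^*\le3\Lambda$. Otherwise, a sequence of counterexamples would contradict Theorem 1 and (2).

Suppose instead that $\Lambda>\eta_0Ts$, in which case the upper bound is immediate. For fixed $f$ and $K$, the function $\Lambda(T)$ is nondecreasing, and it is $o(T)$ by dominated convergence. Double $T$ until reaching the first $T'$ with $\Lambda(T')\le\eta_0T's$. Then $\Lambda(T')>\eta_0T's/2$, so $R^*(T')\ge\eta_0T's/8$. Restarting a policy every $T$ rounds gives $R^*(T')\le(T'/T)R^*(T)$. Hence $R^*(T)\ge\eta_0Ts/8$. ∎

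### A. Unknown priors

Lai's policy attains (1) without knowing the prior. We recover this property when $K$ is polynomially smaller than $Ts$. It is then enough to estimate $s$ roughly, which we do by successive elimination [16] on a small set of arms. Write $g=\log T$.

> **Algorithm 2: Sequential Test Index with a pilot**
>
> 1. If $K\le e^{\sqrt g}$, set $\hat s=g^3$ and go to step 3.
> 2. Select $K'=\lceil K/g^5\rceil$ arms. For $d=1,\frac12,\frac14,\dots$, pull each remaining selected arm $\lceil200g/d^2\rceil$ times, and drop those whose average in this phase is more than $d$ below the largest. Once at most $2g^2$ remain, stop and set $\hat s=g^3d$.
> 3. For the remaining rounds, run Algorithm 1 on all $K$ arms, with fresh rewards and levels
> $$\ell_j=\max\big\{1,\ \log\min\big(T\delta_j^2,\,(1+\delta_j)T\hat s/K\big)\big\}.$$

**Theorem 2.** *Fix $c\in(2,4]$ and $\epsilon$ with $c_\epsilon<c$. For every fixed log-concave $f$ and $\beta>0$, Algorithm 2 has regret at most $(1+o(1))\Lambda_c$ whenever $T\to\infty$ with $K\le T^{1-\beta}s$.*

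*Proof.* Constants may now depend on $f$ and $\beta$. Since $f$ is bounded and has exponential tails, $1/s=O(K)$, $k'=O(K)$ and $\Gamma=O(Kg)$. Also, $s=O(1)$ by Lemma 1(a) at the median, and $\Lambda\ge\Gamma=\Omega(K)$. It follows that $\Lambda=O(Kg^2)$, so (A) holds.

We first show that, outside an event of probability $O(T^{-3})$, the pilot costs $o(K)$ and

$$g^2s\le\hat s\le T^{o(1)}s. \tag{11}$$

This is immediate if $K\le e^{\sqrt g}$. Otherwise, let $p=g^2/K'$, which tends to zero. Write $\bar F=1-F$, define $q'$ by $\bar F(q')=p$, and put $s'=p/f(q')$. The concavity bounds of Lemma 1(a), applied at $q$ and at $q'$, give $s\le s'\le2g^7s$, $s'=O(1)$, and

$$\bar F(q'+s'/4)\ge p/2,\qquad \bar F(q'+g^2s')\le e^{-g^2},\qquad \bar F(q'-8s')\ge5p.$$

Let $\mu'$ be the best selected mean. By Gaussian, exponential and binomial tail bounds, all of the following hold with probability $1-O(T^{-3})$:

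- Every phase average is within $d/4$ of its mean, and every $|\mu_i|\le g^2$.
- $q'+s'/4\le\mu'\le\mu^*\le q'+g^2s'$.
- The number of selected means above $u$ is within a factor two of $K'\bar F(u)$, for $u=q'$, for $u=q'-8s'$, and for $u=q'-3d$ in each of the $O(g)$ possible phases.

On this event, phase $d$ keeps every selected arm within $d/2$ of $\mu'$, and none farther than $3d/2$. So the pilot stops if $d\le s'/6$, and it does not stop if $d\ge2(g^2+8)s'$. This proves (11) and shows that $d=\Omega(s')$ in every phase.

The first phase costs $O(K'g^3)$. A later phase starts with at most $2K'\bar F(q'-3d)=O(K'd)$ arms. Each has gap $O(g^2d)$ and is pulled $O(g/d^2)$ times. The pilot therefore costs $O(K'g^4)=o(K)$, even if the horizon interrupts it. The exceptional event contributes $o(1)$ to the total regret, by Cauchy–Schwarz.

The index (3) is increasing in the levels. On the good event, (7) therefore holds with $Y$ computed from the deterministic lower end of (11) and $\tau$ from its upper end. The proof of Lemma 6 then applies once we check (5) at the lower end and (6) at the upper end.

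At the lower end, the left side of (5) is $O(s^{-1}\log(Ts^2)+K/g)=o(\Lambda)$. For the upper end, note that $k(x)\le7$ for $x\le s$ and $k(x)=O(K\min(x,1))$ for $x\ge s$. Hence

$$\ell(x)\ge\log\min\big(Tx^2,\,(1+x)Ts/K\big)-O(1).$$

Since $Ts/K\ge T^\beta$, this gives (6). ∎

## VI. Examples

For fixed $f$ and $K$, Theorem 1 gives $R^*\sim\frac12k'(0)\log^2T$, which is (1). The next two examples show that (1) can err in either direction when $K$ grows.

### A. Example 1: Uniform prior

**Corollary 2.** *Let the prior be uniform on $[0,1]$. If $T\to\infty$ and $2\le K=o\big(\sqrt{T/(\log T\log\log T)}\big)$, then*

$$R^*\sim\frac K2\big(\log^2T-4\log^2K\big).$$

*Proof.* Here $s=1/K$ and $k(x)=1+Kx-x^K$ on $[0,1]$. Thus $e^{\ell(x)}-1$ is within a factor two of $T\min(x,1/K)^2$. With $u=\log(T/K^2)\to\infty$,

$$\bar\Lambda=2K\int_0^1\frac{\ell(x)}x(1-x^{K-1})\,dx=2K\Big(\frac{u^2}4+u\log K+O(u+\log K)\Big),$$

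which is asymptotic to the stated expression. Moreover, $\Gamma\le K=o(\bar\Lambda)$ and $\Lambda/(Ts)=O(ue^{-u}\log T)\to0$. Theorem 1 applies. ∎

In this range, Corollary 2 closes the gap left in [7]. For $K=T^\zeta$ with $\zeta<1/2$, the true regret is a fraction $1-4\zeta^2$ of the value suggested by (1).

### B. Example 2: Gaussian prior

**Corollary 3.** *Let the prior be standard Gaussian, let $a=\mathbb E\mu^*$, and let $T\to\infty$.*

*(i) If $\log K=o(\log T)$, then*

$$R^*\sim\frac a2\log^2T+\frac{2K\log T}a.$$

*(ii) If $\log K/\log T\to\zeta\in(0,1)$ and $1/\zeta$ is not an integer, then*

$$R^*\sim\lfloor1/\zeta\rfloor\,K\sqrt{2\log K}.$$

*Proof.* We have $\Gamma=Ka$. Integration by parts gives $k'(0)=a$, so $s\asymp1/a$ by Lemma 1(b). On $[0,s]$, Lemma 1(a) and $\mathbb EM^2=O(a^2)$ give

$$|k''(x)|\le K\,\mathbb E\big[|M-x|f(M-x)\big]=O(s^{-2}).$$

Hence $2\int_0^sh\,dk\sim\frac a2\log^2T$. If $K$ is bounded, all other terms are $O(\log T)$ and (i) follows. By passing to subsequences, we may now assume $K\to\infty$, so that $a\sim\sqrt{2\log K}$.

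Let $D=M-\mu_1$. Gaussian concentration gives $D/a\to1$ in $L^1$ and $P(D\le a/2)\le K^{-1/8+o(1)}$. Since $h$ decreases on $[s,\infty)$, gaps in $[s,a/2]$ contribute at most $K^{7/8+o(1)}\log T$, which is negligible. For $x\ge a/2$ we have $h(x)=O(\log T/a)$.

The function $k/K$ is the distribution function of $D$ on $[0,\infty)$. Therefore $\ell(D)-\log(T/K)$ is bounded in probability, and bounded convergence gives

$$2\int_s^\infty h\,dk\sim\frac{2K\log(T/K)}a.$$

These estimates verify (A) in both cases. In case (i), $\Gamma=o(\bar\Lambda)$, so $R^*\sim\bar\Lambda$. In case (ii), $c\,\ell(D)/D^2\to\frac c2(1/\zeta-1)$ in probability. For every $c$ close enough to $2$, it follows that $\Lambda_c\sim\lfloor1/\zeta\rfloor Ka$. ∎

The second term in (i) becomes comparable to Lai's term when $K\asymp\log T\log\log T$. In (ii), the constant is a staircase because a typical arm must be pulled $\lfloor1/\zeta\rfloor$ times.

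## VII. Conclusions

We determined the optimal Bayes regret of Gaussian bandits with log-concave priors when the number of arms may grow with the horizon. The right confidence level for an arm depends on its gap, its rank and the spacing of the best arms. One-sided tests run at that level attain the optimal regret. For a fixed prior and $K\le T^{1-\beta}s$, a short pilot removes the need to know the prior.

Two cases remain outside the sharp result. Where rounding makes $\Lambda_c$ jump at $c=2$, Theorem 1 determines the regret only within a factor two. When (A) fails, Corollary 1 gives a lower bound of order $Ts$, but we do not determine the regret.
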